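\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[defn]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\ca}{\mathfrak c_\alpha}

\title{\textsc{A short proof of the Poissonian limit in the Quarck model, for a square-integrable density and integrable shifts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent points of $[0,1]$ with a common square-integrable density, and displace them by i.i.d.\ shifts at a scale $\varepsilon_n$ with $n^2\varepsilon_n\to\alpha<\infty$. D'Achille, Levillain, Moyal and Schlather showed that the number of neighbouring points whose order is reversed is asymptotically Poisson, provided that the shifts have a finite moment of some order greater than $3/2$. We give a short, self-contained proof, which needs only a finite first moment. It contains a single integral estimate, involving two points. That estimate both identifies the parameter and shows that swaps are isolated. The Poisson law then follows from a first-order differential equation for a generating function.
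\end{abstract}

\section{Introduction and model definition}

\paragraph{Matching two images.}
Suppose that $n$ identical objects on a line are photographed twice, and that each moves a little between the pictures. The obvious way to identify them is to match them from left to right, and this goes wrong as soon as two of them have changed order. Motivated by satellite imaging, D'Achille, Levillain, Moyal and Schlather \cite{DLMS} studied this rule in a model which they attribute to Quarck. Their main theorem is a Poisson limit for the number of swaps between neighbours when the displacements are of order $n^{-2}$. The purpose of this note is to prove that theorem more simply.

\paragraph{Particle tracking and Poisson limits for rare pairs.}
In dimension $d$, the same tracking question is known as the geometric planted matching problem. For Gaussian points and noise and fixed $d$, Kunisky and Niles-Weed \cite{KNW} located the threshold for perfect recovery by maximum likelihood at noise of size $n^{-2/d}$. Schwengber and Oliveira \cite{SO} found the order of the number of mistakes for more general laws. On the line, Jeong, Dytso and Cardone \cite{JDC} computed the error probability of sorting to first order, for fixed $n$ and vanishing Gaussian noise.

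Poisson limits for rare pairs in an i.i.d.\ sample are classical; see \cite{MR} for extreme spacings and \cite{SB,BE,JJ} for $U$-statistics. The closest general result is that of Silverman and Brown \cite{SB}. For a symmetric relation $\sim$ between sample points, depending on $n$, it says that the number of related pairs converges to a Poisson law of mean $c$ if
\begin{equation}\label{eq:SB}
\binom n2\P(1\sim2)\to c
\qquad\text{and}\qquad
n^3\,\P(1\sim2,\ 1\sim3)\to0 .
\end{equation}
To use it, one needs a two-point estimate and a three-point estimate. The proof in \cite{DLMS} also has these two parts (Lemmas~3.1, 3.3 and~4.1 there for the first, Proposition~3.7 for the second), and it concludes with factorial moments of all orders. The moment of order greater than $3/2$ is used in the three-point estimate.

We compute no three-point integral and no higher moment, and we invoke no Poisson approximation theorem. The point is to prove the two-point estimate as an $L^1$ limit of conditional probabilities. This takes no extra work, and it implies that an unlikely event concerning one particle remains unlikely when that particle is known to swap with a further one.

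The other ingredients are borrowed. The continuity of translations in $L^2$ and the comparison of consecutive swaps with all reversed pairs are already used in \cite{DLMS}. Our last step is Chen's device of deleting the terms that depend on a given indicator \cite{Chen,AGG}, which was applied to pair counts in \cite{BE}. We use it only for the test functions $k\mapsto s^k$, so that it produces a differential equation, as in Tikhomirov's approach to the central limit theorem \cite{Tik}.

\paragraph{Model.}
We keep the terminology of \cite{DLMS}.

\begin{defn}[Quarck model]
Let $B_1,\dots,B_n$ (the blue points) be i.i.d.\ with density $f_B$ on $[0,1]$, and let $B_{(1)}<\dots<B_{(n)}$ be their order statistics. Let $Z_1,\dots,Z_n$ (the shifts) be i.i.d.\ real random variables, independent of the blue points. The Quarck model at scale $\varepsilon_n>0$ has the red points
\[
R_i\coloneqq B_{(i)}+\varepsilon_nZ_i,\qquad 1\le i\le n .
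\]
\end{defn}
\noindent Neither $f_B$ nor the law of the shifts depends on $n$. We set $f_B=0$ outside $[0,1]$.

\section{Poissonian limit for the error count}

\begin{defn}[Error count and critical scale]
The \emph{error count} is
\[
V_n\coloneqq\sum_{i=1}^{n-1}\ind_{\{R_i>R_{i+1}\}} .
\]
The model is \emph{at the critical scale} if $n^2\varepsilon_n\to\alpha$ for some $\alpha\in[0,\infty)$.
\end{defn}

\begin{theorem}[Poissonian limit for integrable shifts]\label{thm:main}
Suppose that a Quarck model is at the critical scale, and that
\begin{itemize}
\item $\|f_B\|_2<\infty$;
\item $\E|Z_1|<\infty$.
\end{itemize}
Then
\[
V_n\xrightarrow[n\to\infty]{\mathcal D}\mathrm{Poiss}(\ca),
\qquad\text{where}\qquad
\ca\coloneqq\frac\alpha2\,\E|Z_1-Z_2|\;\|f_B\|_2^2 .
\]
\end{theorem}

\noindent Here $\mathrm{Poiss}(0)$ is the point mass at $0$. Theorem~\ref{thm:main} contains \cite[Theorem~2.3]{DLMS}, which has the same conclusion under the assumption that $\E|Z_1|^k<\infty$ for some $k>3/2$. It is proved in Section~\ref{sec:proof}. Besides basic integration theory, we use two textbook facts.
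\begin{itemize}
\item \emph{Continuity of translations} \cite[Proposition~8.5]{Folland}: if $f\in L^2(\R)$, then $\|f(\cdot+h)-f\|_2\to0$ as $h\to0$.
\item \emph{Continuity theorem for generating functions} \cite[Section~XI.6]{Feller}: if $N_n$ and $N$ take values in $\{0,1,2,\dots\}$ and $\E[s^{N_n}]\to\E[s^N]$ for all $s\in(0,1)$, then $N_n\to N$ in distribution.
\end{itemize}

\section{Preliminary results}

From now on the assumptions of Theorem~\ref{thm:main} hold and $n\ge3$. We first renumber the shifts, so that $Z_j$ denotes the shift applied to $B_j$ rather than to $B_{(j)}$. Given the blue points, this is a fixed permutation of i.i.d.\ variables, so the shifts are still i.i.d.\ and independent of the blue points. We thus have $n$ i.i.d.\ \emph{particles}, the $j$-th moving from $B_j$ to $Y_j\coloneqq B_j+\varepsilon_nZ_j$.

\begin{defn}[Crossings]
Particles $i$ and $j$ \emph{cross}, written $i\sim j$, if $(B_j-B_i)(Y_j-Y_i)<0$. We denote by $I_n$ the number of unordered crossing pairs, and by $A_n$ the event $\{1\sim2\}$.
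\end{defn}

\noindent In these terms, $V_n$ is the number of crossing pairs with no blue point between their two starting points.

\subsection{On the probability of a crossing}

\begin{lem}\label{lem:L1}
Let $W_n\coloneqq\varepsilon_n^{-1}\,\P(A_n\mid B_1,Z_1,Z_2)$ and $W\coloneqq|Z_1-Z_2|\,f_B(B_1)$. Then $W$ is integrable, $\E|W_n-W|\to0$, and
\begin{equation}\label{eq:mean}
\binom n2\P(A_n)\to\ca .
\end{equation}
\end{lem}

\begin{proof}
Put $D\coloneqq Z_1-Z_2$. By independence, $\E[W]=\E|D|\,\|f_B\|_2^2<\infty$. The event $A_n$ says that $B_2$ lies strictly between $B_1$ and $B_1+\varepsilon_nD$, so
\[
W_n=|D|\int_0^1f_B(B_1+u\varepsilon_nD)\dd u .
\]
Let $\omega(h)\coloneqq\|f_B(\cdot+h)-f_B\|_2$. For each $h\in\R$, the Cauchy--Schwarz inequality gives
$\E|f_B(B_1+h)-f_B(B_1)|\le\|f_B\|_2\,\omega(h)$. Since $B_1$ is independent of $D$, it follows that
\[
\E|W_n-W|\le\|f_B\|_2\;\E\bigg[|D|\int_0^1\omega(u\varepsilon_nD)\dd u\bigg].
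\]
This tends to $0$ by dominated convergence, because $\omega\le2\|f_B\|_2$ and $\omega(h)\to0$ as $h\to0$. Finally,
$\binom n2\P(A_n)=\binom n2\varepsilon_n\E[W_n]\to\frac\alpha2\E[W]=\ca$.
\end{proof}

\subsection{Isolation of the crossings}

For $i\in\{1,2\}$, let $H_{n,i}$ be the event that particle $i$ crosses at least one of the particles $3,\dots,n$. Let $H_n\coloneqq H_{n,1}\cup H_{n,2}$.

\begin{prop}[No third particle]\label{prop:isolated}
We have $\P(H_n)\to0$ and $n^2\,\P(A_n\cap H_n)\to0$.
\end{prop}

\begin{proof}
A union bound and \eqref{eq:mean} give $\P(H_n)\le2n\,\P(A_n)\to0$. The event $H_{n,1}$ does not involve $B_2$, so integrating over $B_2$ first yields
\[
\varepsilon_n^{-1}\,\P(A_n\cap H_{n,1})=\E[W_n\ind_{H_{n,1}}]\le\E|W_n-W|+\E[W\ind_{H_n}] .
\]
The first term on the right tends to $0$ by Lemma~\ref{lem:L1}. So does the second, because $\P(H_n)\to0$ and $W$ is integrable with a law that does not depend on $n$. By symmetry $\P(A_n\cap H_{n,2})=\P(A_n\cap H_{n,1})$. As $n^2\varepsilon_n$ is bounded, the claim follows.
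\end{proof}

\section{Critical scale: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A particle that starts between two crossing particles crosses one of them: if $B_i<B_\ell<B_j$ and $Y_i>Y_j$, then $Y_\ell<Y_i$ or $Y_\ell>Y_j$. By symmetry and Proposition~\ref{prop:isolated}, the nonnegative integer $I_n-V_n$ therefore satisfies
\begin{equation}\label{eq:VI}
\P(V_n\ne I_n)\le\E[I_n-V_n]\le\binom n2\P(A_n\cap H_n)\to0 .
\end{equation}
It thus suffices to find the limit law of $I_n$.

Let $g_n(s)\coloneqq\E[s^{I_n}]$, and let $J_n$ be the number of crossing pairs among the particles $3,\dots,n$. Then $J_n$ is independent of $A_n$, and $I_n=J_n+\ind_{A_n}$ outside $H_n$. Hence, uniformly in $s\in(0,1]$,
\begin{align*}
g_n'(s)=\E\big[I_ns^{I_n-1}\big]
&=\binom n2\E\big[\ind_{A_n}s^{I_n-1}\big]\\
&=\binom n2\P(A_n)\,\E\big[s^{J_n}\big]+o(1)\\
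&=\ca\,g_n(s)+o(1).
\end{align*}
In the first line we wrote the factor $I_n$ as a sum over pairs and used symmetry. In the second we replaced $I_n-1$ by $J_n$ on $A_n$, which costs at most $\binom n2\P(A_n\cap H_n)\to0$. In the third we used \eqref{eq:mean} and the bound $|\E[s^{J_n}]-g_n(s)|\le\P(A_n)+\P(H_n)\to0$.

So the derivative of $e^{-\ca s}g_n(s)$ tends to $0$ uniformly on $(0,1]$. Integrating it from $s$ to $1$ and using $g_n(1)=1$, we obtain
\[
g_n(s)\to e^{\ca(s-1)},\qquad 0<s\le1 .
\]
This is the generating function of $\mathrm{Poiss}(\ca)$, and the continuity theorem completes the proof.
\end{proof}

The same estimates give the convergence of the mean, which is anticipated in \cite[Remark~3.6]{DLMS}. They also extend to integrable shifts the absence of long cycles observed there.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, $\E[V_n]\to\ca$. Moreover, with probability tending to $1$, the permutation that sorts $R_1,\dots,R_n$ is a product of $V_n$ disjoint transpositions of consecutive indices.
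\end{cor}

\begin{proof}
Since $\E[I_n]=\binom n2\P(A_n)$, the first claim follows from \eqref{eq:mean} and \eqref{eq:VI}. The expected number of crossing pairs that share a particle with another crossing pair is $\binom n2\P(A_n\cap H_n)\to0$. When there is no such pair, the crossing pairs are disjoint, and each consists of neighbours by the observation preceding \eqref{eq:VI}. The second claim follows, because the red points are almost surely distinct and a permutation is determined by its inversions.
\end{proof}

\section{Discussion}

For shifts that are not almost surely constant and $\alpha>0$, the two integrability assumptions of Theorem~\ref{thm:main} are equivalent to $\ca<\infty$. The proof therefore covers every case in which the limit law is defined. It never uses that $f_B$ vanishes outside $[0,1]$, and applies unchanged to any square-integrable density on $\R$. It gives no rate of convergence.

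The exponent $3/2$ is a real obstacle for arguments based on the moments of $I_n$. Take $\alpha>0$ and $\P(Z_1>t)=t^{-\beta}$ for $t\ge1$, where $1<\beta<3/2$. Particle $1$ crosses both $2$ and $3$ whenever it starts to the left of both, $\varepsilon_nZ_1>2$, and $\varepsilon_nZ_2,\varepsilon_nZ_3\le1$. For large $n$ this gives
\[
n^3\,\P(1\sim2,\ 1\sim3)\ge\frac{n^3}{3}\Big(\frac{\varepsilon_n}{2}\Big)^{\beta}\big(1-\varepsilon_n^\beta\big)^2\longrightarrow\infty .
\]
Thus the second condition in \eqref{eq:SB} fails and $\E[I_n^2]\to\infty$, although Theorem~\ref{thm:main} applies. The divergence comes from the rare event that one particle overtakes very many others. Proposition~\ref{prop:isolated} is unaffected, because it asks only whether a crossing pair meets a third particle, and not how many it meets.

\end{document}
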